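# MULTI-TASK BEST ARM IDENTIFICATION WITH RISK METRICS MEASURED ON THE SAME UNIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In best arm identification with risk constraints, the agent pays for every metric it measures. Existing analyses either take each measurement on a fresh experimental unit or reveal all metrics of a unit together. We ask what the agent gains by choosing which metrics to measure on the same unit. For Gaussian metrics with known covariance, we determine the optimal sample complexity as the error probability vanishes. The cost of certifying the best arm's $S$ constraints is a squared nuclear norm in place of a sum over constraints, and an explicit mixture of determinantal point processes attains it exactly. Any correlation among these constraints, of either sign, gives a strict saving, and the cost can fall from order $S$ to order $\log^2S$. Rejecting an arm behaves differently: nothing is saved under total positivity, and the optimal cost is NP-hard to compute in general. Finally, for quantile constraints with arbitrary distributions and unknown dependence, we attain the same complexity up to a lower-order term.

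## 1 INTRODUCTION

Best Arm Identification (BAI) often has to respect safety requirements. In the manuscript *Multi-task best arm identification with risk constraint* (cited as MTRC), an agent must find, for each task, the arm with the best mean among those whose $S$ risk metrics have acceptable quantiles. One sample is one metric of one arm, drawn independently of all other samples. On hard instances, certifying the best arm then costs about
$$2\sum_{j=1}^S\frac{\sigma_j^2}{\Delta_j^2}\,\log\frac1\delta \tag{1}$$
samples, where $\sigma_j^2$ and $\Delta_j$ are the variance and the margin of constraint $j$.

In a drug trial, this independence means that every assay uses a new patient. The experimenter could instead run a liver assay and a kidney assay on one patient and still pay for two assays. We ask: **which metrics should be measured on the same unit, and how much does this save?**

The obvious answer saves nothing. If every metric is measured on every unit, each mean is still estimated by its own sample average, and certification costs at least (1). The gain comes from mixing. Units with two readings estimate the difference between two correlated metrics accurately, so single readings of either metric become informative about both. The best mixture solves an optimization problem over all subsets of metrics.

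Our contributions are as follows.

- We prove a lower bound for all adaptive strategies that may return to earlier units, and give a strategy that matches it (Theorems 1 and 3).
- We solve the best arm's design problem exactly (Theorem 2). Its value is a squared nuclear norm, and the optimal subsets are determinantal. We also show that the corresponding problem for the other arms is NP-hard (Proposition 1).
- We remove the assumptions of Gaussianity and known covariance at a lower-order cost (Theorem 4). This covers the nonparametric quantile constraints of MTRC.

**Constrained best arm identification.** MTRC and Cai & Kandasamy (2025) charge for each metric and use independent samples. Both obtain a sum over the best arm's constraints. Pasupathy et al. (2014) and Katz-Samuels & Scott (2019) observe complete vectors. The closest protocol to ours is that of Saad et al. (2023), who query subsets of correlated arms in unconstrained BAI and give bounds in terms of pairwise variances. Our lower bound uses the change of measure of Kaufmann et al. (2016). Our strategy follows the explore-then-verify scheme of Karnin (2016).

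**Designs over subsets.** Choosing which variables to observe together is the subject of split questionnaire design (Chipperfield & Steel, 2009) and multilevel linear estimation (Schaden & Ullmann, 2020). For several targets, Croci et al. (2023) solve a semidefinite program with one variable per subset. We know of no earlier exact solution for a general covariance when every coordinate is a target and readings have equal cost. For a single target, we use the theorem of Elfving (1952) in its multiresponse form (Sagnol, 2011).

**Trace bounds and determinantal sampling.** Squared nuclear norms arise as lower bounds in quantum estimation (Gill & Massar, 2000) and private query release (Li & Miklau, 2013). The semidefinite program in Theorem 2 is a squared factorization norm of the kind used by Edmonds et al. (2020). The formula for the expected projection under a determinantal process is also known (Mutný et al., 2020; Dereziński et al., 2020). Our new step is to show that a mixture of these processes attains the trace bound with no loss.

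## 2 PROBLEM FORMULATION

There are $M$ tasks with $K$ arms each. We omit the task index when considering one task. Arm $i$ supplies independent *units*, each carrying a copy of $(X_i,Y_{i1},\dots,Y_{iS})$. Units of different arms and tasks are independent. An arm is feasible if the $\phi$-quantile of every $Y_{ij}$ is at most $b$. The agent seeks the feasible arm with the largest $\mathbb E X_i$.

Until Section 6, the metrics are Gaussian. Let $\sigma_{ij}^2$ be the variance of $Y_{ij}$, put $D=S+1$, and define $Z_i\in\mathbb R^D$ by
$$Z_{i0}=-X_i,\qquad Z_{ij}=Y_{ij}+\sigma_{ij}\Phi^{-1}(\phi)-b\quad(j\in[S]).$$
Write $\theta_i$ and $\Sigma_i$ for its mean and covariance. Arm $i$ is feasible exactly when $\theta_{ij}\le0$ for all $j\in[S]$. The best arm, denoted by $*$, minimizes $\theta_{i0}$ among feasible arms. Its margins and the other arms' gap vectors are
$$\Delta_j=-\theta_{*j},\qquad g_i=(\theta_{i0}-\theta_{*0},\,\theta_{i1},\dots,\theta_{iS}).$$

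**Assumption 1.** *Every task has a best arm with $\Delta_j>0$ for all $j\in[S]$, and every $g_i$ with $i\ne*$ has a positive coordinate.*

**Assumption 2.** *$Z_i\sim N(\theta_i,\Sigma_i)$, with $\theta_i$ unknown and $\Sigma_i\succ0$ known.*

At each step the agent selects an arm, a new or previously used unit of that arm, and one metric not yet read on that unit. The choice may depend on all earlier readings. Let $\tau$ be the total number of readings.

A strategy is *$\delta$-correct* if it stops almost surely under Assumption 1 and, for every $\theta$, the probability that it stops and recommends something other than a best feasible arm in some task is at most $\delta$.

**Remark 1.** Always choosing a new unit gives the protocol of MTRC. Always reading complete units gives the vector feedback of its Remark 1, charged per metric.

**Additional notation.** A *panel* is a nonempty set $A$ of metrics. Given a covariance $\Sigma$, let $\Lambda_A$ be $(\Sigma_{AA})^{-1}$ padded with zeros. The matrix $P_A=\Sigma^{1/2}\Lambda_A\Sigma^{1/2}$ is the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $A$. Hence
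$$\Lambda_A\Sigma\Lambda_A=\Lambda_A,\qquad \operatorname{tr}(\Sigma\Lambda_A)=|A|,\qquad \Lambda_A\preceq\Sigma^{-1}. \tag{2}$$
A *design* assigns a weight $n_A\ge0$ to each panel. Its information and cost are
$$J(n)=\sum_An_A\Lambda_A,\qquad \operatorname{cost}(n)=\sum_A|A|n_A=\operatorname{tr}(\Sigma J(n)).$$
We write $\mathrm{kl}$ for the Bernoulli divergence and $\Delta^2$ for $(\Delta_1^2,\dots,\Delta_S^2)$.

## 3 SAMPLE COMPLEXITY

We first reduce the sample complexity to two design problems and then study each. The proofs are in Appendix A.

### 3.1 LOWER BOUND ON THE SAMPLE COMPLEXITY

For the best arm, every mean must be estimated. The cost of reaching variances $u_j>0$ is
$$\Gamma(\Sigma,u)=\inf\big\{\operatorname{cost}(n):J(n)\succ0,\ (J(n)^{-1})_{jj}\le u_j\text{ for all }j\big\}.$$
For any other arm, it suffices to show that one nonnegative combination $\lambda^\top g_i$ is positive. Define the Elfving norm
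$$\|\lambda\|_\Sigma=\min\Big\{\sum_A\sqrt{|A|\,\lambda_A^\top\Sigma\lambda_A}\ :\ \sum_A\lambda_A=\lambda,\ \operatorname{supp}\lambda_A\subseteq A\Big\}.$$
If the best arm's objective is estimated with variance $v$, the cost of rejecting arm $i$ is
$$R_i(v)=\inf\Big\{\frac{\|\lambda\|_{\Sigma_i}^2}{(\lambda^\top g_i)^2-\lambda_0^2v}\ :\ \lambda\ge0,\ \lambda^\top g_i>\lambda_0\sqrt v\Big\},$$
with $\inf\emptyset=\infty$.

**Theorem 1.** *Under Assumptions 1–2, every $\delta$-correct strategy with $\delta<1/2$ satisfies $\mathbb E\tau\ge\mathcal H^*(\theta,\Sigma)\,\mathrm{kl}(\delta,1-\delta)$, where*
$$\mathcal H^*(\theta,\Sigma)=2\sum_{\text{tasks}}\ \inf_{v>0}\Big[\Gamma\big(\Sigma_*,(v,\Delta^2)\big)+\sum_{i\ne*}R_i(v)\Big]. \tag{3}$$

### 3.2 STATIC OPTIMAL DESIGN

The definition of $\Gamma$ has $2^D-1$ variables. Our main result evaluates it.

**Theorem 2.** *Let $\Sigma\succ0$ and $u>0$. For a probability vector $w$, define $(G_w)_{jk}=\Sigma_{jk}\sqrt{w_jw_k/(u_ju_k)}$. Then*
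$$\Gamma(\Sigma,u)=\max_w\big(\operatorname{tr}G_w^{1/2}\big)^2=\min\big\{\operatorname{tr}(\Sigma J):J\succ0,\ (J^{-1})_{jj}\le u_j\text{ for all }j\big\}. \tag{4}$$
*If $G=G_w$ for a maximizing $w$, an optimal design is*
$$n_A=\frac{\operatorname{tr}G^{1/2}}{\pi}\,\det(G_{AA})\int_0^\infty\frac{t^{|A|-3/2}}{\det(I+tG)}\,dt. \tag{5}$$
*Moreover, $\Gamma(\Sigma,u)\le\sum_j\Sigma_{jj}/u_j$, with equality if and only if $\Sigma$ is diagonal.*

**Technical novelty.** A design produces a positive combination of the projections $P_A$, and its cost is the trace of that combination. If any positive matrix were available, the optimum would be a matrix square root. The square root is a positive mixture of the functions $x\mapsto tx/(1+tx)$. Each of these is realized exactly as the expected projection of a determinantal panel.

**Insights.** The last program in (4) is the design problem of a stronger agent, who can read *any linear combination* of the metrics at unit cost. Indeed, every positive matrix is a positive combination of the information matrices $cc^\top/(c^\top\Sigma c)$ of such readings. For certifying the best arm, that agent has no advantage.

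For two standardized metrics with correlation $\rho$ and $u=(1,1)$, the optimal design is
$$n_{\{1\}}=n_{\{2\}}=\tfrac12,\qquad n_{\{1,2\}}=\tfrac12\sqrt{1-\rho^2}.$$
It costs $1+\sqrt{1-\rho^2}$. Using only fresh units, or only complete units, costs $2$.

**Hardness of rejection.** The other terms of (3) behave differently.

**Proposition 1.**

*(a) Suppose that $\Sigma^{-1}$ has nonpositive off-diagonal entries, that is, the Gaussian law is totally positive. Then $\|\lambda\|_\Sigma=\sum_j\lambda_j\sqrt{\Sigma_{jj}}$ for all $\lambda\ge0$, so single readings are optimal for rejecting the arm.*

*(b) For general rational inputs, computing $R_i(v)$ is NP-hard.*

**Comparison to previous work.** Reading only fresh units is equivalent to having independent metrics. The complexity of that protocol is therefore $\mathcal H_{\rm fresh}=\mathcal H^*(\theta,\operatorname{diag}\Sigma)$. Let $\Sigma_*^{\rm risk}$ be the covariance of the best arm's $S$ risk metrics.

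**Corollary 1.** *We have*
$$\mathcal H_{\rm fresh}-\mathcal H^*\ \ge\ 2\sum_{\text{tasks}}\Big[\sum_{j=1}^S\frac{\sigma_{*j}^2}{\Delta_j^2}-\Gamma(\Sigma_*^{\rm risk},\Delta^2)\Big].$$
*The right side is positive as soon as two risk metrics of some best arm are correlated. Equality holds if each best arm's objective is independent of its risk metrics and all other arms satisfy the condition of Proposition 1(a).*

## 4 THE OPTIMAL STRATEGY

We now attain the bound of Theorem 1. From here on, sums over $i$ in a plan run over all task–arm pairs. The proofs are in Appendix B.

### 4.1 PLAN-AND-VERIFY STRATEGY

**Sampling rule.** A *plan* consists of a candidate arm for each task, a design $n_i$ for each arm, and a list of *claims*. A claim is a linear functional $\psi(\theta)=\sum_i\beta_i^\top\theta_i$ that is asserted to be positive. Write $J_i=J(n_i)$.

**Lemma 1.** *Let $\hat\theta$ satisfy Assumption 1, let all $\Sigma_i\succ0$, and let $r>0$. There is a plan with $M(S+K-1)$ claims and the following properties.*

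- *(P1) If all claims are positive at $\theta$, the candidates are the best feasible arms of $\theta$.*
- *(P2) Every claim satisfies $\psi(\hat\theta)>0$ and $\sum_i\beta_i^\top J_i^{-1}\beta_i\le\psi(\hat\theta)^2$.*
- *(P3) Every $J_i\succeq r\Sigma_i^{-1}$, and the total cost is at most $\frac12\mathcal H^*(\hat\theta,\Sigma)+2MKDr$.*

**Stopping rule and decision rule.** Each claim is tested on new data, and the agent stops when all tests pass. A wrong recommendation requires some fixed false claim to pass, so no correction for the number of claims is needed.

---

**Algorithm 1** Plan-and-Verify

For $\ell=1,2,\dots$, run the following round on new units with $L=\log(1/\delta)+\ell$. To *abstain* is to go to the next round.

1. Read $\lceil\sqrt L\rceil$ complete units of each arm and compute the sample means $\hat\theta$. Abstain if $\hat\theta$ violates Assumption 1.
2. Form the plan of Lemma 1 with $r=L^{-1/4}$. Abstain if its cost exceeds $\sqrt L$.
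3. Put $T=2L(1+L^{-1/6})$. Draw independent counts $N_{iA}\sim\mathrm{Poisson}(Tn_{iA})$, and read panel $A$ on $N_{iA}$ new units of arm $i$.
4. Put $\tilde J_i=\sum_AN_{iA}\Lambda_{iA}$, and abstain if some $\tilde J_i$ is singular. Put $\tilde\theta_i=\tilde J_i^{-1}\sum\Lambda_{iA}Z$, summing over the units of arm $i$ read in step 3.
5. Output the candidates if every claim satisfies $\psi(\tilde\theta)\ge\big(2L\sum_i\beta_i^\top\tilde J_i^{-1}\beta_i\big)^{1/2}$. Otherwise abstain.

---

**Theorem 3.** *Under Assumption 2, Algorithm 1 is $\delta$-correct. On every instance satisfying Assumption 1,*
$$\lim_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}=\mathcal H^*(\theta,\Sigma).$$

### 4.2 EFFICIENT SAMPLING OF PANELS

The design (5) can be used without listing the panels. Finding $w$ is a concave maximization in $D$ variables. The total weight of panels of size $k$ is obtained from (5) by replacing $\det G_{AA}$ with the $k$-th elementary symmetric polynomial of the eigenvalues of $G$. Given its size, a panel has probability proportional to $\det G_{AA}$. This is a $k$-determinantal point process, which can be sampled in polynomial time (Kulesza & Taskar, 2012).

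## 5 NUMERICAL EXAMPLES

The values below come from formulas; no simulation is involved. All margins equal $1$. A common margin $\Delta$ divides every cost by $\Delta^2$.

**Equal correlations.** For standardized metrics with common correlation $\rho$, concavity and symmetry make the uniform $w$ optimal. Thus
$$\Gamma=\frac1S\Big(\sqrt{1+(S-1)\rho}+(S-1)\sqrt{1-\rho}\Big)^2.$$

| $S$ | Fresh or complete units | $\rho=0.5$ | $\rho=0.9$ | $\rho=0.99$ |
|---|---|---|---|---|
| 2 | 2 | 1.87 | 1.44 | 1.14 |
| 10 | 10 | 7.58 | 3.44 | 1.64 |
| 100 | 100 | 59.46 | 16.65 | 3.94 |

**A side effect monitored over time.** Suppose the metrics are readings of a Brownian path at $S$ equally spaced times. Fresh units cost $(S+1)/2$ and complete units cost $S$.

**Proposition 2.** *If $\Sigma_{jk}=\min(j,k)/S$, then*
$$\frac{\log(2S+1)}\pi\le\sqrt{\Gamma(\Sigma,\mathbf 1)}\le1+\frac{1+\log S}\pi .$$

Hence $\Gamma\sim\pi^{-2}\log^2S$. For $S=1000$, the cost falls from $500.5$ to less than $12.4$. The proof is in Appendix C.

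## 6 EXTENSION TO UNKNOWN DISTRIBUTIONS AND DEPENDENCE

For arbitrary risk metrics we use the indicator transformation of MTRC:
$$Z_{ij}=\mathbb 1\{Y_{ij}>b\}-(1-\phi).$$
Constraint $j$ again holds exactly when $\theta_{ij}\le0$. We replace Assumption 2 by a condition on the marginals alone.

**Assumption 3.** *The law of each $Z_i$ is unknown, and $\mathbb E(Z_{ij}-\theta_{ij})^4\le1$ for $j=0,\dots,S$.*

Indicators always satisfy this bound. So do Bernoulli objectives and, after rescaling, Gaussian metrics with known variances and unknown correlations. Formula (3) still makes sense, since it involves only means and covariances.

**Theorem 4.** *There is a strategy that errs with probability at most $\delta$ on every instance satisfying Assumption 3. If Assumption 1 also holds and all $\Sigma_i\succeq\kappa I$ for some unknown $\kappa>0$, it stops almost surely and*
$$\limsup_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}\le\mathcal H^*(\theta,\Sigma)+C\big(1+\mathcal H^*(\theta,\Sigma)\big)^{2/3},$$
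*where $C$ depends only on $M,K,S,\kappa$.*

The proof is in Appendix D. As the gaps shrink, the second term is negligible. In that regime, Lemmas 1–2 of MTRC reduce its divergences to the quadratic forms defining $\mathcal H_{\rm fresh}$. The saving of Corollary 1 therefore applies to its quantile constraints, with $\Sigma_*^{\rm risk}$ the covariance of the violation indicators.

**Remark 2.** Assumption 3 is invariant under translation. By Theorem 1, the leading term in Theorem 4 cannot be improved when the $Z_i$ are jointly Gaussian. For indicators we claim only the upper bound, since nonlinear relations among them may allow further savings.

## 7 CONCLUSION

Choosing which metrics share a unit changes the complexity of constrained BAI. The best arm's constraints can be certified jointly at a nuclear-norm cost, and determinantal panels attain that cost exactly. Unequal measurement costs, and the exact optimum for non-Gaussian laws, are not settled here.

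## REFERENCES

- Anonymous (MTRC). Multi-task best arm identification with risk constraint. Manuscript.
- T. Cai and K. Kandasamy. Constrained best arm identification with tests for feasibility. arXiv:2511.09808, 2025.
- J. Chipperfield and D. Steel. Design and estimation for split questionnaire surveys. *J. Official Statistics*, 2009.
- M. Croci, K. Willcox and S. Wright. Multi-output multilevel best linear unbiased estimators via semidefinite programming. *Comput. Methods Appl. Mech. Eng.*, 2023.
- M. Dereziński, R. Khanna and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
- A. Edmonds, A. Nikolov and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- X. Fan, I. Grama and Q. Liu. Exponential inequalities for martingales with applications. *Electron. J. Probab.*, 2015.
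- R. Gill and S. Massar. State estimation for large ensembles. *Phys. Rev. A*, 2000.
- M. Henzinger, J. Upadhyay and S. Upadhyay. Almost tight error bounds on differentially private continual counting. *SODA*, 2023.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- J. Katz-Samuels and C. Scott. Top feasible arm identification. *AISTATS*, 2019.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 2012.
- C. Li and G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*, 2013.
- M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.
- R. Pasupathy, S. Hunter, N. Pujowidianto, L. H. Lee and C.-H. Chen. Stochastically constrained ranking and selection via SCORE. *ACM TOMACS*, 2014.
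- E. M. Saad, G. Blanchard and N. Verzelen. Covariance-adaptive best arm identification. *NeurIPS*, 2023.
- G. Sagnol. Computing optimal designs of multiresponse experiments reduces to second-order cone programming. *J. Statist. Plann. Inference*, 2011.
- D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*, 2020.

## A SAMPLE COMPLEXITY ANALYSIS

### A.1 THE ELFVING NORM

We include a proof of the form of Elfving's theorem that we need.

**Lemma 2.** *Let $\lambda\neq0$.*

1. *For every $x$, $\ \lambda^\top x\le\|\lambda\|_\Sigma\max_A(x^\top\Lambda_Ax/|A|)^{1/2}$.*
2. *If $J(n)\succ0$, then $\|\lambda\|_\Sigma^2\le\operatorname{cost}(n)\,\lambda^\top J(n)^{-1}\lambda$.*
3. *For every $s>0$, there is a design $n$ of cost $\|\lambda\|_\Sigma^2/s$ such that $\lambda^\top J^{-1}\lambda\le s$ for all positive definite $J\succeq J(n)$.*

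*Proof.* For a decomposition $\lambda=\sum_A\lambda_A$, put $s_A=(\lambda_A^\top\Sigma\lambda_A)^{1/2}$. Cauchy–Schwarz gives
$$\lambda^\top x\le\sum_As_A\,(x^\top\Lambda_Ax)^{1/2}. \tag{6}$$
An optimal decomposition yields part 1.

For part 2, take $\lambda_A=n_A\Lambda_AJ(n)^{-1}\lambda$. These vectors sum to $\lambda$. By (2), $\sum_{n_A>0}s_A^2/n_A=\lambda^\top J(n)^{-1}\lambda$. Now apply Cauchy–Schwarz to $\sum_A\sqrt{|A|}\,s_A$.

For part 3, take an optimal decomposition and set $n_A=\|\lambda\|_\Sigma s_A/(s\sqrt{|A|})$. The cost is as stated, and $\sum_{n_A>0}s_A^2/n_A=s$. By (6), $\lambda^\top x\le(s\,x^\top Jx)^{1/2}$. Take $x=J^{-1}\lambda$. $\square$

### A.2 PROOF OF THEOREM 1

Assume $\mathbb E\tau<\infty$. Let $N_{iA}$ count the units of arm $i$ on which exactly the metrics in $A$ have been read at time $\tau$. Then $\tau=\sum|A|N_{iA}$, summed over tasks, arms and panels.

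Fix a task and shift each $\theta_i$ in it by $x_i$. Suppose metric $j$ is read on a unit of arm $i$ whose metrics in $A$ are already known. Given the history, the reading has the conditional law of $Z_{ij}$ given the coordinates in $A$. The divergence between the original and shifted conditional laws does not depend on the observed values. By the chain rule it equals
$$\tfrac12\,x_i^\top(\Lambda_{i,A\cup\{j\}}-\Lambda_{iA})x_i,\qquad\text{where }\Lambda_{i\emptyset}=0.$$
These nonnegative increments telescope within each unit. The divergence between the histories up to time $\min(\tau,t)$ is therefore at most $\frac12\sum_{i,A}\mathbb E[N_{iA}]\,x_i^\top\Lambda_{iA}x_i$.

Suppose $*$ is not a best feasible arm after the shift. Apply data processing to the event that the agent stops by time $t$ and recommends $*$, and let $t\to\infty$. This gives
$$\tfrac12\sum_{i,A}\mathbb E[N_{iA}]\,x_i^\top\Lambda_{iA}x_i\ge\mathrm{kl}(\delta,1-\delta).$$
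Set $n_{iA}=\mathbb E[N_{iA}]/(2\,\mathrm{kl}(\delta,1-\delta))$, and add $\varepsilon>0$ to the weight of each complete panel. Then every $J_i=J(n_i)$ is positive definite, and
$$\sum_ix_i^\top J_ix_i\ge1 \tag{7}$$
for all such shifts and their limits.

*The best arm.* Minimizing (7) over shifts with $x_{*j}\ge\Delta_j$ gives $(J_*^{-1})_{jj}\le\Delta_j^2$. With $v=(J_*^{-1})_{00}$, we get $\operatorname{cost}(n_*)\ge\Gamma(\Sigma_*,(v,\Delta^2))$.

*Another arm $i$.* The shift changes $g_i$ to $g_i-z$, where $z=x_{*0}e_0-x_i$. If $z>g_i$ coordinatewise, arm $i$ becomes feasible and beats $*$. For given $z$, the minimum of the left side of (7) is $z^\top Q^{-1}z$, where $Q=J_i^{-1}+v\,e_0e_0^\top$. Hence
$$m:=\min_{z\ge g_i}z^\top Q^{-1}z\ge1.$$
At the minimizer $z$, put $\lambda=Q^{-1}z$. The optimality conditions give $\lambda\ge0$ and $\lambda^\top g_i=\lambda^\top z=\lambda^\top Q\lambda=m$. Since $m\le m^2$,
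$$0<\lambda^\top J_i^{-1}\lambda\le(\lambda^\top g_i)^2-\lambda_0^2v.$$
Part 2 of Lemma 2 now gives $\operatorname{cost}(n_i)\ge R_i(v)$.

Sum over arms and tasks and let $\varepsilon\to0$. $\square$

### A.3 PROOF OF THEOREM 2

Divide metric $j$ by $\sqrt{u_j}$, so that $u=\mathbf1$. Let $v_j$ be the columns of $\Sigma^{1/2}$, and put
$$C_w=\sum_jw_jv_jv_j^\top,\qquad f(w)=\operatorname{tr}C_w^{1/2}=\operatorname{tr}G_w^{1/2}.$$
For $J\succ0$, put $B=\Sigma^{1/2}J\Sigma^{1/2}$. Then $\operatorname{tr}B=\operatorname{tr}(\Sigma J)$ and $(J^{-1})_{jj}=v_j^\top B^{-1}v_j$. For a design, $B=\sum_An_AP_A$.

**Step 1: lower bound.** If all $(J^{-1})_{jj}\le1$, then $\operatorname{tr}(C_wB^{-1})\le1$ for every $w$. By Cauchy–Schwarz,
$$f(w)^2=\big[\operatorname{tr}(C_w^{1/2}B^{-1/2}B^{1/2})\big]^2\le\operatorname{tr}(C_wB^{-1})\operatorname{tr}B\le\operatorname{tr}B.$$
So $\max_wf(w)^2$ is at most the value of the last program in (4), which is at most $\Gamma$.

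**Step 2: every maximizer has full support.** The number $f(w)$ is the nuclear norm of the matrix with columns $\sqrt{w_k}v_k$. Suppose $w_j=0$, and let $d>0$ be the distance from $v_j$ to the span of the other $v_k$. In an orthonormal basis adapted to that span, the matrix for the weights $(1-\varepsilon)w+\varepsilon e_j$ is block triangular. Its nuclear norm is at least the sum of those of its diagonal blocks, so
$$f\big((1-\varepsilon)w+\varepsilon e_j\big)\ge\sqrt{1-\varepsilon}\,f(w)+\sqrt\varepsilon\,d.$$
This exceeds $f(w)$ for small $\varepsilon>0$.

**Step 3: the target matrix.** Fix a maximizer $w$, and write $C=C_w\succ0$ and $f=f(w)$. By Step 2, the partial derivatives $\frac12v_j^\top C^{-1/2}v_j$ are all equal. Their $w$-average is $f/2$. Therefore $B_\star=fC^{1/2}$ satisfies
$$v_j^\top B_\star^{-1}v_j=1\ \text{ for all }j,\qquad \operatorname{tr}B_\star=f^2.$$
It remains to realize $B_\star$ by a design.

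**Step 4: determinantal panels.** Fix $t>0$ and put $y_j=\sqrt{tw_j}\,v_j$. These vectors have Gram matrix $tG$. The Cauchy–Binet formula gives
$$\det(I+tC)=\det(I+tG)=\sum_A\det(tG_{AA}).$$
In this step sums include $A=\emptyset$, with determinant $1$ and $P_\emptyset=0$. Thus $p_t(A)=\det(tG_{AA})/\det(I+tG)$ is a probability distribution.

Adjoin an arbitrary vector $x$ to the family $(y_j)$. The Gram determinant of $(y_j)_{j\in A}$ together with $x$ is $\det(tG_{AA})\,x^\top(I-P_A)x$. Applying Cauchy–Binet to the enlarged family gives
$$\frac{\det(I+tC+xx^\top)}{\det(I+tC)}=1+\sum_Ap_t(A)\,x^\top(I-P_A)x.$$
The left side equals $1+x^\top(I+tC)^{-1}x$. Since $x$ is arbitrary,
$$\sum_Ap_t(A)P_A=tC(I+tC)^{-1}. \tag{8}$$

**Step 5: mixing over $t$.** For $c>0$,
$$\frac1\pi\int_0^\infty\frac{tc}{1+tc}\,t^{-3/2}\,dt=\sqrt c.$$
The weights (5) are $n_A=\frac f\pi\int_0^\infty p_t(A)\,t^{-3/2}dt$. They are finite for $A\ne\emptyset$, because $p_t(A)\le1$ and $p_t(A)=O(t)$ near zero. By (8) and the spectral theorem,
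$$\sum_An_AP_A=fC^{1/2}=B_\star.$$
This design is feasible and has cost $f^2$, which proves (4) and (5).

**Step 6: strictness.** We have $((G^{1/2})_{jj})^2\le G_{jj}$, with equality for all $j$ only if $G$ is diagonal. Hence
$$f\le\sum_j\sqrt{w_j\Sigma_{jj}}\le\Big(\sum_j\Sigma_{jj}\Big)^{1/2}.$$
Since $w$ has full support, equality forces $\Sigma$ to be diagonal. For diagonal $\Sigma$, the choice $w_j\propto\Sigma_{jj}$ gives equality. $\square$

### A.4 PROOF OF PROPOSITION 1

(a) Put $\sigma_j=\sqrt{\Sigma_{jj}}$. The decomposition into singletons gives $\|\lambda\|_\Sigma\le\lambda^\top\sigma$.

Deleting a variable $l$ changes the entries of a precision matrix $\Theta$ to $\Theta_{jk}-\Theta_{jl}\Theta_{lk}/\Theta_{ll}$. This preserves nonpositive off-diagonal entries, so every $\Lambda_A$ has them. Also $\Sigma_{jk}\le\sigma_j\sigma_k$, with equality on the diagonal. Therefore
$$\sigma^\top\Lambda_A\sigma\le\operatorname{tr}(\Lambda_A\Sigma)=|A|.$$
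Part 1 of Lemma 2 gives $\lambda^\top\sigma\le\|\lambda\|_\Sigma$.

(b) Take a graph on $[S]$, $S\ge2$, with clique number $\omega$. Let $E$ have zero diagonal, entry $1$ on edges and entry $-S^2$ on non-edges. Put $\varepsilon=1/(4S^6)$. Give the risk metrics covariance $I-\varepsilon E$, and let the objective be independent of them with variance $1$. Take $g_i=(-1,1,\dots,1)$ and $v=1$.

Every $E_{AA}$ has operator norm at most $S^3$. So the covariance is positive definite, and
$$\big\|(I-\varepsilon E_{AA})^{-1}-I-\varepsilon E_{AA}\big\|_{\rm op}\le2\varepsilon^2S^6=\varepsilon/2.$$
The quantity $\mathbf1^\top E_{AA}\mathbf1/|A|$ equals $|A|-1$ if $A$ is a clique and is negative otherwise. Apply part 1 of Lemma 2 with $x=(0,1,\dots,1)\ge g_i$. Including the objective in a panel does not change $x^\top\Lambda_Ax$, so
$$1/R_i(1)\le1+\varepsilon(\omega-\tfrac12).$$
Taking $\lambda$ to be the indicator of a maximum clique, read as one panel, gives
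$$1/R_i(1)\ge\frac1{1-\varepsilon(\omega-1)}\ge1+\varepsilon(\omega-1).$$
Thus $R_i(1)$, even to inverse polynomial accuracy, determines $\omega$. $\square$

### A.5 PROOF OF COROLLARY 1

For $\lambda\ge0$, we have $\|\lambda\|_{\Sigma_i}\le\sum_j\lambda_j\sqrt{(\Sigma_i)_{jj}}$. By Proposition 1(a), the right side is the norm for $\operatorname{diag}\Sigma_i$. So each $R_i(v)$ is at most its fresh-unit value, with equality under total positivity.

Reading the best arm's objective on separate units gives
$$\Gamma(\Sigma_*,(v,\Delta^2))\le(\Sigma_*)_{00}/v+\Gamma(\Sigma_*^{\rm risk},\Delta^2).$$
If the objective is independent of the risk metrics, equality follows from (4) and the identity $\max_{0\le s\le1}(\sqrt s\,f_1+\sqrt{1-s}\,f_2)^2=f_1^2+f_2^2$. Insert these bounds in (3) and use the last statement of Theorem 2. $\square$

## B ASYMPTOTICALLY OPTIMAL STRATEGY

### B.1 PROOF OF LEMMA 1

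Take the best arms of $\hat\theta$ as candidates. In each task choose $v$ and admissible vectors $\lambda_i$, so that the resulting sum of brackets in (3) is within $MKDr$ of its infimum. The claims are $-\theta_{*j}$ for $j\in[S]$ and $\lambda_i^\top g_i(\theta)$ for $i\ne*$.

Give the candidate the design (5) with $u=(v,\Delta^2(\hat\theta))$. Give arm $i\ne*$ the design from part 3 of Lemma 2, with $s=(\lambda_i^\top g_i(\hat\theta))^2-\lambda_{i0}^2v$. Add weight $r$ to every complete panel. Then (P2) and (P3) hold by construction.

If all claims are positive at $\theta$, the candidate is feasible and every $g_i(\theta)$ has a positive coordinate. This gives (P1). $\square$

### B.2 PROOF OF THEOREM 3

**Lemma 3.** *Suppose a round with parameter $L$ gives a wrong output with probability at most $e^{-L}$. Run independent rounds with $L=\log(1/\delta)+\ell$, $\ell\ge1$, until one gives an output. The error probability is then at most $\delta$.*

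*Suppose also that, on a given instance, every round has finite expected cost, and that as $L\to\infty$ it abstains with probability $o(1)$ and has expected cost at most $(H+o(1))L$. Then the strategy stops almost surely and $\limsup_{\delta\to0}\mathbb E\tau/\log(1/\delta)\le H$.*

*Proof.* The error probability is at most $\delta\sum_{\ell\ge1}e^{-\ell}<\delta$. The strategy stops because the abstention probabilities tend to zero. For any $\varepsilon\in(0,1)$ and all sufficiently small $\delta$,
$$\mathbb E\tau\le\sum_{\ell\ge1}\varepsilon^{\ell-1}(H+\varepsilon)\big(\log(1/\delta)+\ell\big).$$
Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\varepsilon\to0$. $\square$

We also use two continuity facts. Assumption 1 is an open condition, under which the best arms are locally constant. And $\mathcal H^*$ is upper semicontinuous in $(\theta,\Sigma)$: by (4), it is an infimum of continuous functions, indexed by $v$, the $\lambda_i$ and their decompositions, each defined on an open set.

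**Error.** Condition on step 1 and on the counts $N_{iA}$. If the candidates are wrong, (P1) supplies a claim with $\psi(\theta)\le0$. By (2), the $\tilde\theta_i$ are independent with laws $N(\theta_i,\tilde J_i^{-1})$. That claim passes with probability at most $1-\Phi(\sqrt{2L})\le e^{-L}$.

**Cost.** Let $\mathcal E=\{\|\hat\theta-\theta\|\le L^{-1/5}\}$. Its complement has probability $O(e^{-cL^{1/10}})$ for some $c>0$. On $\mathcal E$, for large $L$, the candidates are correct and the plan costs at most $\frac12\mathcal H^*+o(1)$. Off $\mathcal E$, step 2 bounds the conditional expected cost of step 3 by $T\sqrt L$. Step 1 costs $O(\sqrt L)$. The expected cost of a round is therefore at most $(\mathcal H^*+o(1))L$.

**Abstention.** Work on $\mathcal E$, where the plan has bounded cost. The matrices $J_i$ are then bounded, so (P2) gives $\|\beta_i\|=O(\psi(\hat\theta))$. Hence
$$\psi(\theta)\ge\psi(\hat\theta)\big(1-O(L^{-1/5})\big).$$
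The Poisson counts satisfy $\mathbb E\|\tilde J_i-TJ_i\|_F^2=O(L)$. By (P3), the least eigenvalue of $TJ_i$ is at least of order $L^{3/4}$. So with probability tending to one, $\tilde J_i\succeq(1-L^{-1/5})TJ_i$ for all $i$.

In that case (P2) bounds the threshold in step 5 by
$$\frac{\psi(\hat\theta)}{\sqrt{(1+L^{-1/6})(1-L^{-1/5})}}=\psi(\hat\theta)\Big(1-\big(\tfrac12+o(1)\big)L^{-1/6}\Big).$$
The statistic $\psi(\tilde\theta)$ has mean $\psi(\theta)$ and standard deviation $O(\psi(\hat\theta)L^{-1/2})$. Thus every claim passes with probability tending to one.

Lemma 3 gives correctness and the upper bound. Theorem 1 gives the matching lower bound. $\square$

## C PROOF OF PROPOSITION 2

We use standard facts about the lower triangular all-ones matrix $E$; see Henzinger et al. (2023). Since $\Sigma=EE^\top/S$, Theorem 2 gives
$$\sqrt\Gamma=\max_w\|W^{1/2}E\|_*/\sqrt S,$$
where $W=\operatorname{diag}(w)$ and $\|\cdot\|_*$ is the nuclear norm.

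The singular values of $E$ are $\big[2\sin\frac{(2k-1)\pi}{4S+2}\big]^{-1}$ for $k\in[S]$. Uniform weights therefore give
$$\sqrt\Gamma\ge\frac2\pi\sum_{k=1}^S\frac1{2k-1}\ge\frac{\log(2S+1)}\pi.$$

For the upper bound, write $E=Q^2$. Here $Q$ is lower triangular Toeplitz, with entries the coefficients $c_k=\binom{2k}k4^{-k}$ of $(1-z)^{-1/2}$. Since $c_k^2\le1/(\pi k)$ for $k\ge1$, each row of $Q$ has squared norm at most $h=1+(1+\log S)/\pi$. Thus
$$\|W^{1/2}E\|_*\le\|W^{1/2}Q\|_F\,\|Q\|_F\le h\sqrt S.\qquad\square$$

## D PROOF OF THEOREM 4

We construct a round to which Lemma 3 applies. The test uses the following inequality (cf. Fan et al., 2015):
$$e^{x-x^2/2}\le1+x+|x|^3/3\qquad(x\in\mathbb R). \tag{9}$$
For $x\ge0$, it follows from $\log(1+x)\ge x-x^2/2$. For $x=-y<0$, the second derivative of $e^{-y-y^2/2}$ is $(y^2+2y)e^{-y-y^2/2}\le2y$, and we integrate twice.

**The round.** Read $m=\lceil2L+2+\log_2(MKD)\rceil$ complete units of each arm as a pilot. Compute the sample means $\hat\theta$, the sample covariances $\hat\Sigma_i$ and the coordinatewise sample medians. Abstain if $\hat\theta$ violates Assumption 1, if some $\hat\Sigma_i$ is singular, or if some mean differs from its median by more than $5$.

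Let $\hat\kappa$ be the least eigenvalue among the $\hat\Sigma_i$, and put
$$\hat H=\mathcal H^*(\hat\theta,\hat\Sigma),\qquad \xi=\frac{(1+\hat H)^{-1/3}}4,\qquad r=\Big(\frac{1000}{3\xi}\Big)^2\Big(\frac D{\hat\kappa}\Big)^3,\qquad T=\frac{(1+\xi)L}{1/2-\xi}.$$
Form the plan of Lemma 1 for $(\hat\theta,\hat\Sigma,r)$, and abstain if its cost exceeds $\sqrt L$. All matrices $\Lambda_{iA}$ and $J_i$ below are computed from $\hat\Sigma$. Read panel $A$ on an independent $\mathrm{Poisson}(Tn_{iA})$ number of new units of arm $i$.

For a claim $\psi$, put
$$y_i=J_i^{-1}\beta_i/\psi(\hat\theta),\qquad \alpha_{iA}=\Lambda_{iA}y_i.$$
A unit of arm $i$ read on panel $A$ receives the observable score $x_{iA}=\alpha_{iA}^\top(Z_i-\hat\theta_i)$. Let $U$ be the sum of $x-x^2/2$ over the scores of all new units. The claim passes if
$$U+T(1-\xi)\ge L+1.$$
Output the candidates if every claim passes, and abstain otherwise.

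**Bounds on the scores.** By (2) and (P2),
$$\sum_An_{iA}\alpha_{iA}=\frac{\beta_i}{\psi(\hat\theta)},\qquad \sum_{i,A}n_{iA}\,\alpha_{iA}^\top\hat\Sigma_i\alpha_{iA}=\sum_iy_i^\top J_iy_i\le1. \tag{10}$$
By (2) and (P3),
$$\alpha_{iA}^\top\hat\Sigma_i\alpha_{iA}=y_i^\top\Lambda_{iA}y_i\le y_i^\top\hat\Sigma_i^{-1}y_i\le1/r.$$
Also $\|\alpha\|_1^2\le(D/\hat\kappa)\,\alpha^\top\hat\Sigma_i\alpha$ for every $\alpha$. Combining these bounds,
$$\sum_{i,A}n_{iA}\|\alpha_{iA}\|_1^3\le(D/\hat\kappa)^{3/2}r^{-1/2}=3\xi/1000. \tag{11}$$

**Error.** A reading is more than $4$ from its mean with probability at most $1/16$. A sample median is therefore more than $4$ from the true mean with probability at most $2^m16^{-m/2}=2^{-m}$. The probability that this happens for some metric is at most $4^{-L-1}$.

Condition on a pilot for which it does not happen and the round does not abstain. Then $\|\hat\theta-\theta\|_\infty\le9$. Minkowski's inequality gives $\mathbb E|x_{iA}|^3\le1000\|\alpha_{iA}\|_1^3$, whatever the dependence among the metrics.

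If the candidates are wrong, choose a claim with $\psi(\theta)\le0$. By (10),
$$\sum_{i,A}n_{iA}\,\mathbb Ex_{iA}=\frac{\psi(\theta)}{\psi(\hat\theta)}-1\le-1.$$
The Poisson generating function, together with (9) and (11), gives
$$\mathbb Ee^U=\exp\Big(T\sum_{i,A}n_{iA}\big(\mathbb Ee^{x_{iA}-x_{iA}^2/2}-1\big)\Big)\le e^{-T(1-\xi)}.$$
By Markov's inequality, this claim passes with probability at most $e^{-L-1}$. The round errs with probability at most $e^{-L-1}+4^{-L-1}\le e^{-L}$.

**Cost.** Now let Assumption 1 hold and let all $\Sigma_i\succeq\kappa I$. By upper semicontinuity, $(\theta,\Sigma)$ has a bounded neighborhood on which the candidates are correct, $\hat H\le\mathcal H^*+1$ and $\hat\kappa\ge\kappa/2$. By Chebyshev's inequality and Assumption 3, the pilot estimates leave it with probability $O(1/L)$. That event contributes $O(\sqrt L)$ to the expected cost, since $T\le5L$ and plans costing more than $\sqrt L$ are not run.

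In the neighborhood, use (P3) and $T\le2(1+6\xi)L$. The conditional expected cost after the pilot is at most
$$L(1+6\xi)\big(\hat H+4MKDr\big)\le L\big[\mathcal H^*+C(1+\mathcal H^*)^{2/3}\big].$$
The pilot costs $2MKDL+O(1)$, which is absorbed by enlarging $C$.

**Abstention.** The pilot estimates converge in probability to $(\theta,\Sigma)$, and the median check passes with probability tending to one. In the neighborhood above, the plan's cost and the vectors $\alpha_{iA}$ are bounded, and $\xi$ is bounded away from zero.

Conditionally on the pilot, we therefore have
$$\mathbb Ex_{iA}=o_P(1),\qquad \mathbb Ex_{iA}^2=\alpha_{iA}^\top\hat\Sigma_i\alpha_{iA}+o_P(1).$$
The fourth-moment bound gives $\operatorname{Var}U=O(T)$. By (10), $U\ge-T/2-o_P(L)$, and so
$$U+T(1-\xi)\ge(1+\xi)L-o_P(L).$$
Every claim passes with probability tending to one. Lemma 3 completes the proof. $\square$
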